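# The Exact Ensemble Benefit of Fréchet Mondrian Forests

Claude

*Autonomous unpublished manuscript*

***Abstract*—Qiu, Yao and Yu bounded the risk of a Mondrian forest with $M$ trees and lifetime $\lambda$ for responses in a metric space, assuming a uniform variance inequality and an entropy condition. For the same estimator and under weaker assumptions, we replace their interior upper bound by a two-sided estimate with an exact constant. Let $s\in(1,2]$ be the smoothness and $\gamma\in[1,2]$ the exponent of an averaged variance inequality; their setting has $\gamma=2$. If $s\gamma>2$, the square root of the excess prediction risk equals $\sqrt{\Gamma/(\lambda^2M)}$ up to an error of order $(\lambda^p/n+\lambda^{-2s})^{\gamma/4}$, where $\Gamma$ is an explicit energy of the model. Thus the Euclidean $1/M$ law for ensembles persists in doubling spaces and in all separable Hadamard spaces, even for discontinuous regression functions. If $s\gamma<2$, one tree already attains the rate of the forest. We determine the order of the number of trees needed, show that the averaged inequality is necessary in a local minimax sense, and extend the suboptimality of single trees from four examples to every regular nonconstant model.**

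***Index Terms*—Ensemble size, Fréchet regression, lower bounds, Mondrian forest, parallelogram law, variance inequality.**

## I. Introduction

Fréchet regression [1] predicts a response in a metric space by minimizing an estimate of its conditional expected squared distance. Finite-sample bounds for local estimators were obtained in [2] under an entropy condition and a variance inequality, that is, quadratic growth of the objective around its minimizer. The entropy condition has recently been removed for local constant regression under upper curvature bounds [3], and for a robust kernel estimator under second-order smoothness [4]. Both works rely on uniform variance inequalities.

For real responses, the effect of ensemble size is well understood. The risks of an $M$-tree forest and of the infinite forest differ by a term proportional to $1/M$ [5], [6], whose leading constant is computed in [5] for some purely random partitions. Mondrian forests attain minimax rates that single trees miss [7], and they can be debiased to higher order [8]. These results use the linearity of the forest average.

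Forests for metric responses were proposed in [9], [10]. The work closest to ours is that of Qiu, Yao and Yu [11]. For a $p$-dimensional predictor and smoothness $s\in(1,2]$, their Theorem 3 bounds the interior mean squared error of the Fréchet Mondrian forest by a multiple of

$$\frac1{\lambda^2M}+\frac{\lambda^p}{n}+\frac1{\lambda^{2s}}.\tag{1}$$

Their Proposition 1 shows that a single tree is slower in four examples with $p=1$, each of which reduces isometrically to Euclidean regression. This leaves two questions.

(a) What is the actual dependence of the risk on $M$? An upper bound does not decide this, and a metric space has no bias–variance identity.

(b) What remains of the ensemble benefit without a uniform variance inequality? As noted in [11], that inequality generally fails on the sphere.

We answer both for the estimator of [11]. Under the assumptions of their Theorem 3, our main result states that the interior excess risk satisfies

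$$\left|\sqrt{R_{\lambda,M}}-\sqrt{\frac{\Gamma}{\lambda^2M}}\right|\le C\left(\sqrt{\frac{\lambda^p}{n}}+\frac1{\lambda^s}\right),\tag{2}$$

where $\Gamma$ is explicit and is positive unless the regression function is constant. The general statement needs only an averaged variance inequality and exhibits a threshold below which one tree suffices. It requires no conditional density and no uniqueness of Fréchet means, and in Hadamard spaces it requires no entropy bound.

The main new ingredient is an approximate parallelogram law for the cost of using the Fréchet mean of a nearby predictor value. We extract a quadratic form from it by the rescaling method of Hyers [12] and the argument of Jordan and von Neumann [13]. The sampling error is handled by known methods, credited where they are used.

Section II introduces the estimator and the parallelogram identity. Section III gives the main theorem and its optimality. Section IV compares forests with trees, and Section V discusses limitations. The theorems are proved in the Appendices.

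Notation: $\|\cdot\|$ is the Euclidean norm, $e_1,\dots,e_p$ is the standard basis, and $B_\varepsilon=[\varepsilon,1-\varepsilon]^p$. Positive constants $c,C$ may depend on the model and on the cutoff $\chi$ below, but not on $n,\lambda,M$. We put $\lambda_n=n^{1/(p+2s)}$ and $r_n=\lambda_n^{-s}$.

## II. Motivation and Method

### A. Fréchet regression

Let $(\Omega,d)$ be a complete separable metric space with a fixed point $o$. We observe $n$ independent copies $(X_i,Y_i)$ of $(X,Y)\in[0,1]^p\times\Omega$. Write $P_x$ for the law of $Y$ given $X=x$, and set

$$F_x(\omega)=\int d^2(y,\omega)\,P_x(\mathrm dy),\qquad \mathcal E_x(\omega)=F_x(\omega)-\inf F_x .$$

Let $m(x)$ be a measurable choice of minimizer of $F_x$. Such a choice exists under (C1)–(C3) below.

### B. Fréchet Mondrian forest

Draw $M$ independent Mondrian partitions of $[0,1]^p$ with lifetime $\lambda$, independently of the data. Each is trivial with probability $e^{-p\lambda}$. By [7, Proposition 1], the leaf of the $j$th partition containing a given $x$ can be represented as

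$$A_j=[0,1]^p\cap\prod_{l=1}^p\left[x_{(l)}-E_{jl}^-/\lambda,\ x_{(l)}+E_{jl}^+/\lambda\right],\tag{3}$$

where the $E_{jl}^\pm$ are independent standard exponential variables. Let $N_j$ count the $X_i$ in $A_j$. With $0/0=0$, the estimator of [11] is

$$\hat m(x)\in\operatorname*{argmin}_{\omega\in\Omega}\sum_{i=1}^n\alpha_i\,d^2(Y_i,\omega),\qquad \alpha_i=\frac1M\sum_{j=1}^M\frac{\mathbb 1\{X_i\in A_j\}}{N_j}.$$

We assume that a minimizer exists, as it does in Hadamard spaces and when closed balls are compact. It is chosen as a measurable function of the weights and responses, and $\hat m(x)=o$ if all weights vanish.

To measure interior risk, fix a Lipschitz function $\chi\ge0$ with compact support in $(0,1)^p$ such that $\{\chi>0\}$ is nonempty and connected. For a new pair $(X,Y)$, the excess prediction risk is

$$R_{\lambda,M}=\mathbb E\left[\chi^2(X)\{d^2(Y,\hat m(X))-d^2(Y,m(X))\}\right]=\mathbb E\{\chi^2(X)\,\mathcal E_X(\hat m(X))\}.$$

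Taking $\chi=1$ on $B_\varepsilon$ controls the risk conditional on $X\in B_\varepsilon$.

### C. A parallelogram identity

The centres of the leaves (3) average to a point $x+U$, with $U$ of order $1/(\lambda\sqrt M)$. To first order, the forest estimates $m(x+U)$. This suggests studying

$$D(x,z)=\mathcal E_x(m(z))+\mathcal E_z(m(x)).$$

For four points $x_1,\dots,x_4$, write $m_i=m(x_i)$, $D_{ij}=D(x_i,x_j)$ and $\Phi=F_{x_1}-F_{x_2}+F_{x_3}-F_{x_4}$. Then

$$D_{13}+D_{24}-(D_{12}+D_{23}+D_{34}+D_{41})=\Phi(m_1)-\Phi(m_2)+\Phi(m_3)-\Phi(m_4),\tag{4}$$

because both sides equal $\sum_{i,j}(-1)^{i+j}F_{x_i}(m_j)$. When the points are the consecutive vertices of a small parallelogram, $\Phi$ is a mixed second difference and hence small. So $D$ nearly obeys the parallelogram law, whatever the geometry of $\Omega$.

## III. Convergence Analysis

### A. Assumptions

**(C1)** For some $\kappa\in(2,3]$ and $\sigma>0$, $\int d^\kappa(y,o)P_x(\mathrm dy)\le\sigma^\kappa$ for all $x$. We write $\Omega_0$ for the closed ball with centre $o$ and radius $4\sigma$.

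**(C2)** Either $\Omega$ is a Hadamard space, or $\Omega_0$ is doubling: each subset is covered by a bounded number of sets of at most half its diameter.

**(C3)** $X$ has a positive Lipschitz density $f$ on $[0,1]^p$. There are $s\in(1,2]$ and $L$ such that, for all $\omega,\omega'\in\Omega_0$, the function $g(x)=F_x(\omega)-F_x(\omega')$ satisfies

$$\|\nabla g(x)\|\le L\,d(\omega,\omega'),\qquad\|\nabla g(x)-\nabla g(z)\|\le L\,d(\omega,\omega')\|x-z\|^{s-1}.$$

**(C4)** For some $\gamma\in[1,2]$, the modulus

$$\Psi_x(t)=\sup_{\omega\in\Omega_0}\{t\,d(\omega,m(x))-\mathcal E_x(\omega)\}$$

satisfies $\int_{B_\varepsilon}\Psi_x(t)\,\mathrm dx\le C_\varepsilon t^\gamma$ for all $t>0$ and $\varepsilon\in(0,1/2)$.

The triangle inequality gives

$$d^2(y,\omega)-d^2(y,o)\ge d(\omega,o)\{d(\omega,o)-2d(y,o)\}.\tag{5}$$

Hence $F_x(\omega)>F_x(o)$ when $d(\omega,o)>2\sigma$, and so $d(m(x),o)\le2\sigma$. In particular, (C4) always holds with $\gamma=1$.

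For $\gamma=2$, integrating $t\,d\le\mathcal E_x+\Psi_x(t)$ and optimizing over $t$ gives, for every $\Omega_0$-valued predictor $g$,

$$\left[\mathbb E\{\chi^2(X)\,d(g(X),m(X))\}\right]^2\le C\,\mathbb E\{\chi^2(X)\,\mathcal E_X(g(X))\}.\tag{6}$$

This is a variance inequality with the square outside the expectation. On a two-point space, (C4) is a form of the margin condition of classification with exponent $\gamma-1$; see [14], and [15] for other discrete outputs. Smoothness conditions on contrasts, similar to (C3), appear in [4].

**Remark 1.** The assumptions of [11, Theorem 3] imply (C1)–(C4) with $s=1+\beta$ and $\gamma=2$, after completing $\Omega$ if necessary.

- Their (B1) is $d^2(\omega,m(x))\le C_{\mathsf{Vlo}}\mathcal E_x(\omega)$. It gives $\Psi_x(t)\le C_{\mathsf{Vlo}}t^2/4$.
- Their (B2) bounds Talagrand's $\gamma_2(\mathcal B)$ by $C\operatorname{diam}\mathcal B$ for $\mathcal B\subset\Omega_0$. A fixed level of a nearly optimal admissible sequence then splits $\mathcal B$ into boundedly many sets of at most half its diameter.
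- Their (B3) and their bound on the diameter of the range of $m$ give (C1).
- Their density condition (B4′) gives (C3), by differentiation under the integral, Cauchy–Schwarz, and

$$|d^2(y,\omega)-d^2(y,\omega')|\le\{2d(y,o)+8\sigma\}\,d(\omega,\omega'),\qquad\omega,\omega'\in\Omega_0.\tag{7}$$

Their (B5) is not needed. In a Hadamard space, (B1) is automatic [16, Proposition 4.4], so only (C1) and (C3) remain.

### B. A two-sided risk bound

The following theorem is our main result.

**Theorem 1.** *Assume (C1)–(C4). Let $1\le\lambda\le n^{1/p}$, $M\ge1$ and $r=\sqrt{\lambda^p/n}+\lambda^{-s}$.*

*(i) If $s\gamma>2$, the limit*

$$\Gamma=\lim_{t\to0}\frac1{4t^2}\sum_{l=1}^p\mathbb E\{\chi^2(X)\,D(X,X+te_l)\}$$

*exists and is finite, and*

$$\left|\sqrt{R_{\lambda,M}}-\sqrt{\frac{\Gamma}{\lambda^2M}}\right|\le C\,r^{\gamma/2}.$$

*(ii) If $s\gamma<2$, then $R_{\lambda,M}\le Cr^\gamma$. If $s\gamma=2$, then $R_{\lambda,M}\le Cr^\gamma+C(\log\lambda)^2/(\lambda^2M)$.*

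*(iii) If $\gamma=2$, then $\Gamma=0$ if and only if $m$ is almost everywhere constant on $\{\chi>0\}$.*

For $\gamma=2$, part (i) is (2). Under (B1), the excess risk dominates a multiple of the mean squared distance, so (1) follows. The pointwise and whole-cube bounds of [11] also hold for the excess risk; see Remark 3 in Appendix A.

When $\gamma<2$, the sampling error and the smoothing bias both become more costly, but the ensemble term keeps the order $1/(\lambda^2M)$. No continuity of $m$ is assumed.

### C. Optimality of the rate

At $\lambda=\lambda_n$ and with enough trees, Theorem 1 gives the rate $r_n^\gamma=n^{-s\gamma/(p+2s)}$. We now show that (C4) is necessary for this rate when the model can be perturbed in enough directions.

**(C5)** There are finitely many probability measures $\pi_k^\pm$ and a number $\tau>0$ such that $P_x\ge\tau\pi_k^\pm$ for all $x,k$. Moreover, the functions $G_k(\omega)=\int d^2(y,\omega)(\pi_k^+-\pi_k^-)(\mathrm dy)$ satisfy

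$$\max_k|G_k(\omega)-G_k(\omega')|\ge\tau\,d(\omega,\omega').$$

Let $\mathcal U_n$ consist of the models $(P_x')$ with the same $f$ that satisfy (C3) with constant $L+1$ and have $\sup_x\mathrm{TV}(P_x',P_x)\le r_n$.

**Theorem 2.** *Let $\Omega$ be compact, take $\sigma=\operatorname{diam}\Omega$, and assume (C2), (C3) and (C5). The minimax excess risk over $\mathcal U_n$ is at least*

$$c\,\mathbb E\{\chi^2(X)\Psi_X(cr_n)\}.$$

*For each $\gamma\in[1,2]$, the following are equivalent.*

*(a) Condition (C4) holds with exponent $\gamma$.*

*(b) For every $\chi$, the forest with $\lambda=\lambda_n$ and $M\ge\lambda_n^{2s-2}$ has excess risk $O(r_n^\gamma)$ uniformly over $\mathcal U_n$.*

*(c) For every $\chi$, some estimator has excess risk $O(r_n^\gamma)$ uniformly over $\mathcal U_n$.*

**Remark 2.** Condition (C5) holds on every closed connected Riemannian manifold if the $P_x$ have densities bounded away from zero, uniformly in $x$. Given $\omega$, take $\pi^\pm$ uniform on very small balls around $\exp_\omega(\pm te)$, with $t$ small and $e$ ranging over an orthonormal basis. The resulting functions $G$ are smooth near $\omega$ with gradients close to $-4te$, so they form a bi-Lipschitz chart. Finitely many charts handle all pairs closer than some $\delta>0$. Any other pair is separated by measures concentrated near its two points, and by compactness finitely many of these suffice.

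## IV. When Forests Are Faster Than Trees

Substituting $r\asymp r_n$ in Theorem 1 determines the required ensemble size.

**Corollary 1.** *Assume (C1)–(C4). Let $\lambda\asymp\lambda_n$ and $M_n^*=n^{(s\gamma-2)/(p+2s)}$.*

*(i) Suppose that $s\gamma>2$ and $\Gamma>0$. Then $R_{\lambda,M}=O(r_n^\gamma)$ if and only if $M\gtrsim M_n^*$. If $M=o(M_n^*)$, then*

$$R_{\lambda,M}\sim\frac{\Gamma}{\lambda^2M}\sim\frac{R_{\lambda,1}}M .$$

*(ii) If $s\gamma<2$, or if $s\gamma>2$ and $\Gamma=0$, then $R_{\lambda,1}=O(r_n^\gamma)$.*

For $\gamma=2$, the size $M_n^*$ is the one shown to be sufficient in [11]. At this lifetime, it is therefore also necessary for each nonconstant model. The term $\lambda^p/n$ is attained at each such model as well, under a standard information bound.

**Theorem 3.** *Assume (C1)–(C4) with $\gamma=2$. Suppose that $m$ is not almost everywhere constant on $\{\chi>0\}$ and that $\mathrm{KL}(P_z\|P_x)\le C\|x-z\|^2$ for all $x,z$. There is $c_0>0$ such that, uniformly in $M\ge1$ and $\lambda_n\le\lambda\le c_0n^{1/p}$,*

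$$R_{\lambda,M}\asymp\frac1{\lambda^2M}+\frac{\lambda^p}n .$$

*Moreover,*

$$\inf_{\lambda>0}R_{\lambda,1}\asymp n^{-2/(p+2)}.$$

*Both lower bounds also hold for $R'_{\lambda,M}=\mathbb E\{\chi^2(X)\,d^2(\hat m(X),m(X))\}$.*

The four examples in [11, Proposition 1] are Gaussian shift models and satisfy these hypotheses. We close with two classes in which $\Gamma$ can be computed.

*a) Euclidean responses:* Here $D(x,z)=2\|m(x)-m(z)\|^2$, so $\Gamma=\frac12\mathbb E\{\chi^2(X)\sum_l\|\partial_lm(X)\|^2\}$. Thus $\Gamma$ extends the Dirichlet energy.

*b) Spherical data:* Give $\mathbb S^2$ its geodesic distance. Let $P_x$ have density $1+\langle\eta(x),y\rangle$ with respect to the uniform law, where $\eta$ is $C^2$ and $\sup\|\eta\|<1$. Since $\frac12\int_0^\pi\theta^2\cos\theta\sin\theta\,\mathrm d\theta=-\pi^2/8$,

$$F_x(\omega)=\text{const}-\frac{\pi^2}8\langle\eta(x),\omega\rangle,\qquad\Psi_x(t)\asymp\min\left\{t,\frac{t^2}{\|\eta(x)\|}\right\}.$$

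Where $\eta\ne0$, we have $m=\eta/\|\eta\|$. Also $D(x,z)=\frac{\pi^2}8\langle\eta(x)-\eta(z),m(x)-m(z)\rangle$. Conditions (C1)–(C3) with $s=2$, (C5) and the information bound all hold. Condition (B1) fails as soon as $\eta$ has a zero, as it does in both examples below.

**Example 1.** *Let $p=3$ and $\eta(x)=x-x_0$, where $x_0$ is the centre of the cube. Then $m$ is discontinuous, and the zero of $\eta$ survives every small continuous perturbation. Nevertheless (C4) holds with $\gamma=2$, and*

$$\Gamma=\frac{\pi^2}{16}\,\mathbb E\frac{\chi^2(X)}{\|X-x_0\|}.$$

*The forest attains $n^{-4/7}$, whereas the best single tree has risk of order $n^{-2/5}$.*

**Example 2.** *Let $p=1$ and $\eta(x)=(x-\frac12)^2(\cos x,\sin x,0)$. Then $\gamma=3/2$ and $\Gamma=\frac{\pi^2}{32}\mathbb E\{\chi^2(X)(X-\frac12)^2\}$. If $\chi(\frac12)>0$, the local minimax rate is $n^{-3/5}$. At $\lambda\asymp n^{1/5}$, the forest attains it exactly when $M\gtrsim n^{1/5}$.*

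## V. Discussion

Averaging the objectives of $M$ trees divides the leading term of the excess risk by exactly $M$, until sampling error or smoothing bias takes over. The quadratic structure behind this law comes from smoothness in the predictor, through (4). This is why it survives in singular and positively curved response spaces.

The exact constant is established for interior risk, and we do not improve the boundary rate of [11]. We do not know whether the logarithm at $s\gamma=2$ is needed. Without (B1), our upper bounds concern excess risk and, for $\gamma=2$, mean distance through (6). The forest of [9], which averages tree outputs, is not covered.

## Appendix A: Proof of Theorem 1

Put $\phi=\chi\sqrt f$, which is Lipschitz, and fix $\varepsilon$ with $\operatorname{supp}\phi\subset B_\varepsilon$. Let $a=s\gamma/2\le2$. For $y,z\ge0$ and $h>0$, we use the implication

$$|y^2-z^2|\le C(\theta z^2+h^2/\theta)\ \text{ for all }\theta\in(0,1]\quad\Longrightarrow\quad|y-z|\le C'h.\tag{8}$$

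It follows by taking $\theta=\min(1,h/z)$.

### A. The quadratic form

For small $u$, define $J(u)=J_\phi(u)\ge0$ and $\tilde J(u)\ge0$ by

$$J^2(u)=\int\phi^2(x)D(x,x+u)\,\mathrm dx,$$

$$\tilde J^2(u)=\int\phi^2(x)\{\mathcal E_x(m(x+u))+\mathcal E_x(m(x-u))\}\,\mathrm dx.$$

**Lemma 1.** *There is $h_0\in(0,\varepsilon/2]$ such that the following hold for $\|u\|\le h_0$. First, $|\tilde J(u)-J(u)|\le C\|u\|^a$. If $a<1$, then $J(u)\le C\|u\|^a$. If $a=1$, then $J(u)\le C\|u\|\log(1/\|u\|)$. If $a>1$, there is a positive semidefinite quadratic form $q$ with*

$$|J(u)-\sqrt{q(u)}|\le C\|u\|^a.$$

*Proof.* The argument applies to any nonnegative Lipschitz $\phi$ with compact support in $(0,1)^p$. Let $\psi$ be another such function, equal to one near $\operatorname{supp}\phi$. For small $h$, put

$$\delta(h)=h\sup_{\|u\|\le2h}J_\psi(u).$$

By Minkowski's inequality, translating $\phi$ by a vector of length at most $h$ changes $J(u)$ by at most $C\delta(h)$ when $\|u\|\le2h$. Substituting $x+u$ for $x$ in the second term of $\tilde J^2$ gives, in the same way, $|\tilde J(u)-J(u)|\le C\delta(\|u\|)$. By (C3),

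$$D(x,z)\le L\|x-z\|\,d(m(x),m(z)),\tag{9}$$

so $\delta(h)\le Ch^{3/2}$.

Let $\|u\|,\|u'\|\le h$, and apply (4) to $x,\ x+u,\ x+u+u',\ x+u'$. By (C3), $\Phi$ is $Lh^s$-Lipschitz on $\Omega_0$. For every $\theta\in(0,1]$, the absolute value of (4) is therefore at most

$$Lh^s\{d(m_1,m_2)+d(m_3,m_4)\}\le\theta(D_{12}+D_{34})+\theta\Psi_{x_1}(Lh^s/\theta)+\theta\Psi_{x_3}(Lh^s/\theta).$$

Integrate against $\phi^2$. By (C4), the last two terms contribute at most $C\theta^{1-\gamma}h^{s\gamma}\le Ch^{2a}/\theta$. Applying (8) and then translating $\phi$, we obtain

$$\left|\sqrt{J^2(u+u')+J^2(u-u')}-\sqrt{2J^2(u)+2J^2(u')}\right|\le C\{h^a+\delta(h)\}.\tag{10}$$

Taking $u'=u$ and $h=\|u\|$ gives

$$|J(2u)-2J(u)|\le C\{h^a+\delta(h)\}.\tag{11}$$

Iterate (11) until $2^kh$ is comparable to a fixed small constant. This yields

$$J(u)\le Ch+C\sum_{i<k}2^{-i}\{(2^ih)^a+(2^ih)^{3/2}\}.$$

The claims for $a\le1$ follow.

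For $a>1$, the same bound gives $J(u)\le C\|u\|$. Applied to $\psi$, it shows that $\delta(h)\le Ch^2\le Ch^a$. By (11), the sequence $2^kJ(2^{-k}u)$ now has increments at most $C2^{-k(a-1)}\|u\|^a$. Denote its limit, which is defined for all $u\in\mathbb R^p$, by $\sqrt{q(u)}$. Summing the increments gives the stated approximation.

Rescaling (10) gives $q(u+u')+q(u-u')=2q(u)+2q(u')$. The polarization of $q$ is thus additive in each argument [13]. It is locally bounded, since $0\le q(u)\le C\|u\|^2$, and is therefore bilinear. □

For $a>1$, Lemma 1 shows that $\Gamma$ exists and equals $\frac14\sum_lq(e_l)$.

### B. A deterministic comparison

The next lemma compares a near-minimizer at $x+u$ with the exact minimizers just before and just beyond that point.

**Lemma 2.** *Let $x,x+2u\in[0,1]^p$, $\theta\in(0,1]$ and $x_\pm=x+(1\pm\theta)u$. For $\omega\in\Omega_0$ and either choice of sign,*

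$$\pm\{\mathcal E_x(\omega)-\mathcal E_x(m(x_\pm))\}\le\frac2\theta\,\mathcal E_{x+u}(\omega)+\Psi_{x_\pm}(2L\|u\|^s).$$

*Proof.* Put $g(t)=F_{x+tu}(\omega)-F_{x+tu}(m(x_\pm))$, and write $\Psi$ for the last term of the statement. Then $g(1)\le\mathcal E_{x+u}(\omega)$ and $g(1\pm\theta)=\mathcal E_{x_\pm}(\omega)\ge0$. By (C3), the oscillation of $g'$ on $[0,2]$ is at most

$$2L\|u\|^sd(\omega,m(x_\pm))\le g(1\pm\theta)+\Psi.$$

For the upper sign, the mean value theorem gives

$$g(0)\le g(1)+\frac{g(1)-g(1+\theta)}\theta+g(1+\theta)+\Psi\le\left(1+\frac1\theta\right)g(1)+\Psi.$$

For the lower sign, it gives

$$g(0)\ge g(1)+\frac{g(1-\theta)-g(1)}\theta-g(1-\theta)-\Psi\ge-\left(\frac1\theta-1\right)g(1)-\Psi.$$

Since $g(0)=\mathcal E_x(\omega)-\mathcal E_x(m(x_\pm))$, the lemma follows. □

### C. Weighted Fréchet means

Define $\Psi_z^*(h)=h^2+\sum_{k\ge0}2^{-\kappa k}\Psi_z(2^kh)$. Since $\Psi_z$ is nondecreasing,

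$$t^2+\Psi_z(t)\le C\Psi_z^*(h)\{1+(t/h)^\kappa\},\qquad t\ge0,\ h>0.\tag{12}$$

Under (C4), since $\kappa>\gamma$,

$$\int_{B_{\varepsilon/2}}\Psi_z^*(h)\,\mathrm dz\le Ch^\gamma,\qquad0<h\le2.\tag{13}$$

**Lemma 3.** *Assume (C1)–(C3). Let $Y_i\sim P_{x_i}$ be independent, let $w_i\ge0$ sum to one, and let $\hat m$ minimize $\hat F=\sum_iw_id^2(Y_i,\cdot)$. Put $\tilde m=\hat m$ if $\hat m\in\Omega_0$, and $\tilde m=o$ otherwise. Set*

$$v=\Big(\sum_iw_i^2\Big)^{1/2},\qquad b(z)=\Big\|\sum_iw_i(x_i-z)\Big\|+\sum_iw_i\|x_i-z\|^s.$$

*Then, for all $z\in[0,1]^p$ and $h>0$,*

$$0\le\mathbb E\mathcal E_z(\hat m)-\mathbb E\mathcal E_z(\tilde m)\le Cv^2,\qquad\mathbb E\mathcal E_z(\hat m)\le C\Psi_z^*(h)\left\{1+\frac{(v+b(z))^\kappa}{h^\kappa}\right\}.$$

*Proof.* Let $\bar d=\sum_iw_id(Y_i,o)$. It has mean at most $\sigma$ and variance at most $\sigma^2v^2$. By (5), $d(\hat m,o)\le2\bar d$. If $\hat m\notin\Omega_0$, then $\bar d>2\sigma$ and

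$$\mathcal E_z(o)\le\mathcal E_z(\hat m)\le(\sigma+2\bar d)^2\le25(\bar d-\mathbb E\bar d)^2.$$

This proves the first claim. For the second, it remains to treat the event $\hat m\in\Omega_0$.

Write $m_0=m(z)$ and $\bar F=\sum_iw_iF_{x_i}$. For $\omega\in\Omega_0$, Taylor's formula and (C3) give $\mathcal E_z(\omega)\le\bar F(\omega)-\bar F(m_0)+Lb(z)\,d(\omega,m_0)$. Hence

$$\mathcal E_z(\omega)\le2\{\bar F(\omega)-\bar F(m_0)\}+\Psi_z(2Lb(z)).\tag{14}$$

*Doubling case.* We use an offset process, in the spirit of [17]. Let $Z(\omega)=(\bar F-\hat F)(\omega)-(\bar F-\hat F)(m_0)$. Since $\hat F(\hat m)\le\hat F(m_0)$, on $\{\hat m\in\Omega_0\}$ inequality (14) gives

$$\mathcal E_z(\hat m)\le\sup_{\Omega_0}(4Z-\mathcal E_z)+2\Psi_z(2Lb(z)).$$

By symmetrization, the expected supremum is at most $\mathbb E\sup_{\Omega_0}(8Z^\circ-\mathcal E_z)$. Here $Z^\circ(\omega)=\sum_i\epsilon_iw_i\{d^2(Y_i,\omega)-d^2(Y_i,m_0)\}$, with independent random signs $\epsilon_i$.

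Given the responses, (7) shows that $Z^\circ$ has sub-Gaussian increments for the metric $Td$, where $T^2=\sum_iw_i^2\{2d(Y_i,o)+8\sigma\}^2$. The entropy integral of a ball of radius $\delta$ in $\Omega_0$ is at most $C\delta$. By Dudley's tail bound [18, Theorem 8.1.6], the supremum of $8Z^\circ$ over $d(\omega,m_0)\le\delta$ exceeds $C\delta T(1+t)$ with probability at most $2e^{-t^2}$. It is thus stochastically dominated by $\delta T\zeta$, where $\zeta=C(1+E)$ and $E$ is an independent standard exponential variable.

For $k\in\mathbb Z$, let $\mu_k$ be the infimum of $\mathcal E_z$ over $\{\omega\in\Omega_0:2^{k-1}<d(\omega,m_0)\le2^k\}$, with $\inf\emptyset=\infty$. For every $t\ge0$,

$$\sum_k(2^kt-\mu_k)_+\le2\Psi_z(4t).$$

Indeed, if $k$ is the largest index with a positive term, the sum is at most $2^{k+1}t$, while $\Psi_z(4t)\ge2^{k+1}t-\mu_k\ge2^kt$. Summing over the shells gives

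$$\mathbb E\sup_{\Omega_0}(8Z^\circ-\mathcal E_z)\le2\,\mathbb E\Psi_z(4T\zeta).$$

Jensen's inequality gives $\mathbb E(T\zeta)^\kappa\le Cv^\kappa$, and (12) finishes this case.

*Hadamard case.* We use the stability argument of [19], [20], whose weighted form appears in [3], [4]. Let $\hat m^i$ be the minimizer after $Y_i$ is replaced by an independent copy $Y_i'$, and put

$$Q_i=d^2(Y_i,\hat m^i)-d^2(Y_i,\hat m)+d^2(Y_i',\hat m)-d^2(Y_i',\hat m^i).$$

In a Hadamard space, $\hat F(\omega)-\hat F(\hat m)\ge d^2(\omega,\hat m)$ [16, Proposition 4.4]. Adding this inequality for the two samples gives $2d^2(\hat m,\hat m^i)\le w_iQ_i$. The quadruple inequality [16, Section 2] gives $Q_i\le2d(Y_i,Y_i')\,d(\hat m,\hat m^i)$. Hence $Q_i\le2w_id^2(Y_i,Y_i')$. By $\mathbb E\hat F(\hat m)\le\inf\bar F$ and exchangeability,

$$\mathbb E\{\bar F(\hat m)-\inf\bar F\}\le\mathbb E(\bar F-\hat F)(\hat m)=\tfrac12\sum_iw_i\mathbb EQ_i\le4\sigma^2v^2.$$

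Now apply (14) and (12). □

### D. The Mondrian weights

Fix $x\in B_\varepsilon$, and let $\mathbf E$ collect the exponential variables in (3). Define

$$U_j=\frac{(E_{jl}^+-E_{jl}^-)_{l\le p}}{2\lambda},\qquad\bar U=\frac1M\sum_jU_j,\qquad U=\bar U\,\mathbb 1\{\|\bar U\|\le h_0/2\}.$$

The law of $U$ is symmetric and does not depend on $x$. Moreover,

$$\operatorname{Cov}\bar U=\frac{I_p}{2\lambda^2M},\qquad\mathbb E\|\bar U\|^4\le\frac C{\lambda^4M^2},\qquad\|U-\bar U\|\le C\|\bar U\|^2.\tag{15}$$

We apply Lemma 3 conditionally on $\mathbf E$ and the design, with $x_i=X_i$ and $w_i=\alpha_i/\sum_k\alpha_k$. If all leaves are empty, set $v=1$ and $b\equiv0$; its conclusions then hold trivially.

**Lemma 4.** *There is a function $H(\mathbf E)$, not depending on $x\in B_\varepsilon$, such that*

$$\mathbb E[\{v+b(x+U)\}^\kappa\mid\mathbf E]\le H(\mathbf E),\qquad\mathbb EH(\mathbf E)\le Cr^\kappa.$$

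*Consequently, $\mathbb E\{v+b(x)\}^\kappa\le C\{r+1/(\lambda\sqrt M)\}^\kappa$.*

*Proof.* Put

$$S_j=\sum_l\frac{E_{jl}^++E_{jl}^-}\lambda,\qquad V_j=\prod_l\min\Big\{\varepsilon,\frac{E_{jl}^++E_{jl}^-}\lambda\Big\}.$$

The leaf $A_j$ has diameter at most $S_j$ and volume at least $V_j$. Let $c_j$ be the mean of $X$ given $X\in A_j$, and let $\bar X_j$ be the average of the design points in $A_j$.

Since $f$ is positive and Lipschitz, $c_j$ is within $CS_j^2$ of the centre of $A_j$. That centre is $x+U_j$ unless $S_j>\varepsilon$. In all cases, therefore, $\|c_j-x-U_j\|\le CS_j^2$. With $z=x+U$, it follows from (15) that

$$\Big\|\frac1M\sum_j(c_j-z)\Big\|\le\frac CM\sum_jS_j^2.$$

We also have

$$\sum_i\alpha_i(X_i-z)=\frac1M\sum_j\left[(c_j-z)+\mathbb 1_{\{N_j>0\}}(\bar X_j-c_j)-\mathbb 1_{\{N_j=0\}}(c_j-z)\right],$$

$$\sum_i\alpha_i\|X_i-z\|^s\le\frac CM\sum_jS_j^s,\qquad\Big(\sum_i\alpha_i^2\Big)^{1/2}\le\frac CM\sum_j(1+N_j)^{-1/2}.$$

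If at least half the leaves are nonempty, normalizing the weights costs a factor of at most two. Thus

$$v+b(z)\le\frac CM\sum_j\xi_j,\qquad\xi_j=S_j^s+S_j^2+(1+N_j)^{-1/2}+\mathbb 1_{\{N_j>0\}}\|\bar X_j-c_j\|.$$

The same bound holds otherwise, since $v+b(z)\le C$ and at least half of the $\xi_j$ are then at least one.

Given $\mathbf E$, the count $N_j$ is binomial with mean at least $cnV_j$. Hence $\mathbb E\{(1+N_j)^{-2}\mid\mathbf E\}\le C(nV_j)^{-2}$. Given also $N_j\ge1$, the fourth moment of $\|\bar X_j-c_j\|$ is at most $CN_j^{-2}$. By Jensen's inequality, we may take

$$H=\frac CM\sum_j\left\{(S_j^s+S_j^2)^\kappa+(nV_j)^{-\kappa/2}\right\}.$$

A sum of two independent standard exponential variables has a finite negative moment of order $\kappa/2<2$. Thus $\mathbb EH\le Cr^\kappa$. The last claim follows from $b(x)\le C\{b(x+U)+\|U\|\}$ and (15). □

### E. Completion of the proof

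Since $\mathbf E$ has the same law for every $x$, Lemmas 3 and 4, Fubini's theorem and (13) give

$$\int\phi^2(x)\,\mathbb E\mathcal E_{x+U}(\tilde m(x))\,\mathrm dx\le C\,\mathbb E\Big[\Big(1+\frac H{r^\kappa}\Big)\int\phi^2(x)\Psi_{x+U}^*(r)\,\mathrm dx\Big]\le Cr^\gamma.\tag{16}$$

By the same lemmas, replacing $\hat m$ by $\tilde m$ changes the risk by at most $Cr^2\le Cr^\gamma$. For $t\in[0,2]$, symmetry of $U$ gives

$$W(t):=\mathbb E\int\phi^2(x)\,\mathcal E_x(m(x+tU))\,\mathrm dx=\tfrac12\mathbb E\tilde J^2(tU).$$

Apply Lemma 2 with $u=U$ and $\omega=\tilde m(x)$, and integrate. By (C4), its last term contributes at most $C\mathbb E\|U\|^{s\gamma}\le Cr^\gamma$. Together with (16), this gives

$$W(1-\theta)-Cr^\gamma/\theta\le R_{\lambda,M}\le W(1+\theta)+Cr^\gamma/\theta,\qquad0<\theta\le1.\tag{17}$$

*Part (i).* Let $y=\sqrt{\Gamma/(\lambda^2M)}$. By (15), $\frac12\mathbb Eq(\bar U)=y^2$. Lemma 1 and Minkowski's inequality give

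$$|\sqrt{W(t)}-ty|\le C(\mathbb E\|U\|^{2a})^{1/2}+C(\mathbb E\|U-\bar U\|^2)^{1/2}\le C\lambda^{-a}\le Cr^{\gamma/2}.$$

Substituting in (17) yields $|R_{\lambda,M}-y^2|\le C(\theta y^2+r^\gamma/\theta)$ for all $\theta\in(0,1]$. Now apply (8).

*Part (ii).* Take $\theta=1$ in (17). If $a<1$, Lemma 1 gives $W(2)\le C\mathbb E\|U\|^{2a}\le Cr^\gamma$. If $a=1$, the inequality $t\log(1/t)\le t\log\lambda+1/\lambda$ gives

$$W(2)\le\frac{C(\log\lambda)^2}{\lambda^2M}+\frac C{\lambda^2},$$

and $\lambda^{-2}=\lambda^{-s\gamma}\le r^\gamma$.

*Part (iii).* If $\Gamma=0$, then $q=0$. By (6) and Lemma 1,

$$\int\phi^2(x)\,d(m(x),m(x+u))\,\mathrm dx\le CJ(u)=o(\|u\|).$$

For each $\omega$, the function $d(m(\cdot),\omega)$ therefore has zero distributional gradient on the connected open set $\{\chi>0\}$, and is almost everywhere constant there. Letting $\omega$ range over a countable dense set shows the same for $m$.

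Conversely, suppose that $m$ is almost everywhere constant on that set. Only points with $\phi(x+u)=0$ contribute to $J^2(u)$, and at these points $\phi^2(x)\le C\|u\|^2$. By (9), $J^2(u)\le C\|u\|^3$, so $\Gamma=0$. □

**Remark 3.** For arbitrary $x\in[0,1]^p$, the decomposition in Lemma 4 gives $v+b(x)\le\frac CM\sum_j\xi_j+C\|\bar c-x\|$, where $\bar c$ averages the centres of the leaves. By (3), the $l$th coordinate of $\bar c-x$ has variance at most $C/(\lambda^2M)$ and mean $(e^{-\lambda x_{(l)}}-e^{-\lambda(1-x_{(l)})})/(2\lambda)$. Under (B1), Lemma 3 with $h=v+b(x)$ then yields

$$\mathbb E\mathcal E_x(\hat m(x))\le C\Big\{\mathbb E\frac1{n\int_{A_1}f}+\frac1{\lambda^{2s}}+\frac1{\lambda^2M}+\frac1{\lambda^2}\sum_le^{-\lambda\min(x_{(l)},1-x_{(l)})}\Big\}.$$

Up to constants, this is the pointwise bound of [11, Theorem 3], now for the excess risk. Their whole-cube bound follows from it by integration.

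## Appendix B: Proof of Theorem 2

*Lower bound.* We use Assouad's method. Put $h=1/\lambda_n$. Let $\varphi$ be smooth, with values in $[0,1]$, supported in $(-1,1)^p$ and equal to one on $[-\frac12,\frac12]^p$. Fix an index $k$ and one of the $2^p$ cosets $\mathcal Z$ of $2h\mathbb Z^p$ in $h\mathbb Z^p$. For signs $\theta=(\theta_z)$ and a small constant $\beta_0>0$, set

$$P_x^\theta=P_x+\beta_0r_n\sum_{z\in\mathcal Z}\theta_z\,\varphi\Big(\frac{x-z}h\Big)(\pi_k^+-\pi_k^-).$$

By (C5), $P_x\ge\tau|\pi_k^+-\pi_k^-|$. For $\beta_0\le\tau/2$, each $P_x^\theta$ is thus a probability measure dominating $\frac\tau2|\pi_k^+-\pi_k^-|$. Since $G_k$ is Lipschitz and $r_n=h^s$, these models lie in $\mathcal U_n$ for small $\beta_0$.

Changing one sign changes the law of one observation by a Pearson divergence of at most $C\beta_0^2r_n^2h^p=C\beta_0^2/n$. For small $\beta_0$, the two sample laws are therefore within total variation distance $1/2$.

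Let $x$ lie in the cube of side $h$ centred at $z\in\mathcal Z$. Its objective is $F_x+\theta_ztG_k$, where $t=\beta_0r_n$. For any prediction, the excess risks under the two values of $\theta_z$ sum to at least

$$\Lambda_k(x)=2\min F_x-\min(F_x+tG_k)-\min(F_x-tG_k)\ge0.$$

The risk of any estimator at $x$, averaged over the signs, is hence at least $\Lambda_k(x)/4$. Evaluating one of the last two minima at $\omega$ and the other at $m(x)$ gives

$$\Lambda_k(x)\ge t|G_k(\omega)-G_k(m(x))|-\mathcal E_x(\omega).$$

Thus $\sum_k\Lambda_k(x)\ge\Psi_x(\tau t)$. Integrating against $\phi^2$ and averaging over $k$ and $\mathcal Z$ proves the lower bound.

*Equivalence.* Clearly (b) implies (c). Under (c), the lower bound gives $\int_{B_\varepsilon}\Psi_x(cr_n)\,\mathrm dx\le Cr_n^\gamma$ for each $\varepsilon$ and all $n$. Since $\Psi_x$ is nondecreasing, $r_{n+1}\ge r_n/2$ and $\Psi_x(t)\le\sigma t$, this implies (a).

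Assume (a), and mark by primes the quantities of a model in $\mathcal U_n$. The function $F_x'-F_x$ is $\ell$-Lipschitz with $\ell=4\sigma r_n$. Hence $\mathcal E_x'(\omega)\ge\mathcal E_x(\omega)-\ell\,d(\omega,m(x))$. Using this at $\omega$ and at $m'(x)$, together with the triangle inequality, gives

$$\Psi_x'(t)\le2\Psi_x(t+\ell).$$

So (13) holds at $h=r_n$ uniformly over $\mathcal U_n$. Lemma 3 with $z=x$ and the last claim of Lemma 4 now give (b). □

## Appendix C: Proof of Theorem 3

Write $y=1/(\lambda\sqrt M)$ and $t=\sqrt{\lambda^p/n}$. Theorem 1 gives the upper bounds and shows that $\Gamma>0$. Replacing $\hat m(x)$ by $\tilde m(x)$ increases neither the excess risk nor the distance to $m(x)$.

*The ensemble term.* By (C3),

$$\mathcal E_x(\tilde m(x))\le\mathcal E_{x+U}(\tilde m(x))+L\|U\|\,d(\tilde m(x),m(x)).$$

By (16) and Cauchy–Schwarz, $R_{\lambda,M}\le Cr^2+Cy\,(R'_{\lambda,M})^{1/2}$. Together with Theorem 1(i), this provides a constant $C_1$ such that

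$$y\ge C_1r\quad\Longrightarrow\quad\min(R_{\lambda,M},R'_{\lambda,M})\ge cy^2.\tag{18}$$

*The sampling term.* Let $\lambda_n\le\lambda\le c_0n^{1/p}$, so that $\lambda^{-s}\le t\le c_0^{p/2}$ and $r\le2t$. By (18), we may assume that $y\le2C_1t$. By (6) and Cauchy–Schwarz, it then suffices to prove

$$\int\phi^2(x)\,\mathbb Ed(\tilde m(x),m(x))\,\mathrm dx\ge ct.\tag{19}$$

Fix $x\in B_\varepsilon$, and let $I=\{i:\|X_i-x\|\le C_2/\lambda\}$. The proof of Lemma 4 gives $\mathbb P(N_1=0)\le Ct^\kappa$. Hence, for large $C_2$ and small $c_0$,

$$\mathbb E\sum_{i\in I}\alpha_i\ge\mathbb P(N_1>0,\ S_1\le C_2/\lambda)\ge7/8.$$

Also $\mathbb E|I|\le C/t^2$. By Markov's inequality, for a suitable $C_3$ the event

$$\mathcal G_x=\Big\{\sum_{i\in I}\alpha_i\ge\tfrac12,\ |I|\le C_3/t^2\Big\}$$

has probability at least $1/2$.

Choose $l$ with $q(e_l)>0$, and put $u=Kte_l$. The large constant $K$ is fixed below. Then $c_0$ is taken small enough that $\|u\|^s\le t$, $C_2/\lambda+2\|u\|\le\varepsilon$ and $J^2(u)\ge q(u)/2$. With $\Delta(x)=d(m(x),m(x+u))$, inequality (9) gives

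$$\int\phi^2(x)\Delta(x)\,\mathrm dx\ge c_1Kt,\qquad c_1=q(e_l)/(2L).\tag{20}$$

Condition on the design and the leaves. On $\mathcal G_x$, put $\theta_i=\mathbb 1_{\{i\in I\}}/\sum_{k\in I}w_k$, so that $0\le\theta_i\le2$ and $\sum_iw_i\theta_i=1$. Let

$$P=\bigotimes_iP_{X_i},\qquad Q=\bigotimes_iP_{X_i+\theta_iu}.$$

Thus $P$ is the true conditional law of the responses, and $\mathrm{KL}(Q\|P)\le C|I|\|u\|^2\le CK^2$.

Apply Lemma 3 under $Q$, with $z=x+u$ and $h=t$. The corresponding quantity $b$ is at most $C\{b(x)+\|u\|^s\}$. Lemma 4, (13) and the inequality $t\,d\le\mathcal E_z+\Psi_z(t)$ give

$$\int\phi^2(x)\,\mathbb E\left[\mathbb 1_{\mathcal G_x}\mathbb E_Qd(\tilde m(x),m(x+u))\right]\mathrm dx\le C_4t,\tag{21}$$

where $C_4$ does not depend on $K$.

Suppose that $\mathbb E_Qd(\tilde m(x),m(x+u))<\Delta(x)/4$. Then the event $\mathcal A=\{d(\tilde m(x),m(x))\ge\Delta(x)/2\}$ has $Q(\mathcal A)\ge1/2$. Since

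$$\mathrm{KL}(Q\|P)\ge Q(\mathcal A)\log\{1/P(\mathcal A)\}-\log2,$$

we get $P(\mathcal A)\ge c_K$ for a constant $c_K>0$. In all cases, therefore, on $\mathcal G_x$,

$$\mathbb E_Pd(\tilde m(x),m(x))\ge\frac{c_K}2\left\{\Delta(x)-4\,\mathbb E_Qd(\tilde m(x),m(x+u))\right\}.$$

By (20) and (21), the left side of (19) is at least $\frac{c_K}2(c_1K/2-4C_4)t$. Taking $K>8C_4/c_1$ proves (19).

*A single tree.* Let $M=1$. For $\lambda_n\le\lambda\le c_0n^{1/p}$, we have just obtained the lower bound $c(\lambda^{-2}+\lambda^p/n)\ge cn^{-2/(p+2)}$. For $\lambda_0\le\lambda\le\lambda_n$, with $\lambda_0$ a large constant, we have $r\le2\lambda^{-s}\le y/C_1$. Then (18) gives the lower bound $c\lambda^{-2}\ge cn^{-2/(p+2)}$.

For the remaining ranges, note that $\inf_\omega\int\phi^2(x)\,d(\omega,m(x))\,\mathrm dx>0$, by the triangle inequality and the nonconstancy of $m$. By (5), (6) and Cauchy–Schwarz, both risks of constant predictors are therefore bounded away from zero.

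If $\lambda\le\lambda_0$, the partition is trivial with probability at least $e^{-p\lambda_0}$, and the prediction is then constant. If $\lambda\ge c_0n^{1/p}$, then (3) shows that $n\int_{A_1}f\le1/2$ with probability at least $c$, uniformly in $x$. The leaf is thus empty, and the prediction is $o$, with probability at least $c/2$. In both ranges, the two risks are bounded below by a positive constant. □
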